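\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\maj}{\operatorname{maj}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{Residual Codes and the Length of Linear PIR Codes\\ with Hot Data Symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In an Unequal-Data-Demand (UDD) PIR code, the $j$-th data symbol has $t_j$
disjoint recovery sets. Hollmann, Pu\v{s}kin, and Riet proved a Griesmer bound
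for linear codes of this kind and asked whether these codes have residual codes.
We show that the answer is no over every field of even order, and we prove a
residual theorem with overlapping recovery sets that holds over every finite
field. We apply it to codes with $s$ \emph{hot} symbols, whose demands $t_j$ are
sufficiently large multiples of $2^{j-1}$, and $m$ \emph{cold} symbols of
demand~$t$. For $t=2^{s+1}+1$ and $t=2^{s+1}+2$ we find the minimum length of a
binary linear code exactly, provided that $s=1$ or $m$ is large in terms of~$s$.
It exceeds the Griesmer bound by $\Theta(m^{1/2^{s+1}})$. For systematic linear
codes over any finite field, with $s$ and $t>2^{s+1}$ fixed, we show that the
minimum length is $\sum_{j\le s}t_j/2^{j-1}+m+\Theta(m^{1/(2^s+1)})$.
\end{abstract}

\section{Introduction}\label{Sint}
A $t$-PIR code spreads $k$ data symbols over $n$ servers so that each data symbol
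can be computed in $t$ ways, from $t$ disjoint sets of servers called its
\emph{recovery sets}. Fazeli, Vardy, and Yaakobi~\cite{FVY15} introduced these
codes to save storage in Private Information Retrieval (PIR) schemes.

Hollmann, Pu\v{s}kin, and Riet~\cite{HPR24} (see also~\cite{Pus22}) let the number
of recovery sets depend on the symbol. Given $T=(t_1,\ldots,t_k)$ with
$t_1\ge\cdots\ge t_k$, an Unequal-Data-Demand (UDD) $T$-PIR code offers $t_j$
disjoint recovery sets for the $j$-th data symbol. They proved that a linear
$T$-PIR code over $\F_q$ obeys the Griesmer bound
\begin{equation}\label{Egries}
n\ge\sum_{j=1}^k\left\lceil\frac{t_j}{q^{j-1}}\right\rceil ,
\end{equation}
and also an Integer Linear Programming (ILP) bound that implies~\eqref{Egries}.
The classical Griesmer bound~\cite{Gri60} is proved by passing to a residual code.
The first open problem in~\cite{HPR24}, which we call the \emph{residual problem},
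asks for the analogue: does a linear $T$-PIR code of length $n$ always yield a
$(\lceil t_2/q\rceil,\ldots,\lceil t_k/q\rceil)$-PIR code of length $n-t_1$?

We show that it does not. For every even $q$ and every $t>2q$, there are linear
$(t_1,t,\ldots,t)$-PIR codes for which no linear code has the residual parameters,
and the threshold $2q$ is sharp. What does remain after the removal of one data
symbol and $t_1$ servers is a code with the full demands $t_2,\ldots,t_k$ in which
every server may be used twice. This statement has a converse when $t_1$ is large.
Our main tool extends it to the removal of $s$ data symbols, after which every
server may be used $2^s$ times.

This tool lets us measure how far \eqref{Egries} is from the truth when a few
\emph{hot} symbols are in much higher demand than the many \emph{cold} ones. Let
$T=(t_1,\ldots,t_s,t,\ldots,t)$ with $m$ entries $t$, where $2^{j-1}$ divides $t_j$
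for $j\le s$ and $t_s\ge2^s(m+t)$. Our main result is that for $t=2^{s+1}+1$ and
$t=2^{s+1}+2$, the shortest binary linear $T$-PIR code has length exactly
\[
\sum_{j=1}^s\frac{t_j}{2^{j-1}}+m+r,\quad\text{where $r$ is least with }
\binom r2+\binom r3+\cdots+\binom r{2^{s+1}}\ge m .
\]
This holds for all $m$ if $s=1$, and for all sufficiently large $m$ if $s\ge2$.
Here $r$ has order $m^{1/2^{s+1}}$, whereas in its place \eqref{Egries} gives at
most~$3$ and the ILP gives $O(\log m)$. For \emph{systematic} linear codes, we show
that the corresponding term has order $m^{1/(2^s+1)}$, over every finite field and
for every fixed $t>2^{s+1}$. So for the two values of $t$ above, a systematic binary
encoder loses a power of $m$ in this term. For non-systematic codes with
$t\ge2^{s+1}+3$ we do not determine the order.

The closest earlier result is due to Rao and Vardy~\cite{RV16}, with similar
independent work by Wootters~\cite{Woo16}: a binary linear $3$-PIR code of dimension
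$m$ and length $m+r$ exists precisely when $\binom r2\ge m$. This is the formula
above with $s=0$ and $t=3$. Applied directly to our vectors $T$, their bound is
weaker than~\eqref{Egries}, but we use their idea of multiplying dual codewords
coordinatewise. Kurz and Yaakobi~\cite{KY21} found many optimal lengths in small
dimensions, including a case where systematic binary PIR codes need one more server
than general linear ones ($20$ against $19$). Recovery sets with bounded overlap
were considered by Hollmann and Luha\"a\"ar~\cite{HL22}, who bounded the minimum
distance of the resulting codes.

Section~\ref{Sdef} has the definitions. In Section~\ref{Shot} we analyse the
recovery sets of the hot symbols, and in Section~\ref{Sres} we derive the residual
theorem and a converse. Section~\ref{Smult} treats binary codes with overlapping
recovery sets, which leads to the main result in Section~\ref{Smain}. Systematic
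codes are the subject of Section~\ref{Ssys}, and the residual problem that of
Section~\ref{Sprob}. We close with open problems and conclusions in
Sections~\ref{Sopen} and~\ref{Scon}.

We write $[n]=\{1,\ldots,n\}$, and $e_j$ for the $j$-th unit vector. The support and
the Hamming weight of $v\in\F_q^n$ are $\supp(v)$ and $\wt(v)$. The standard inner
product is $\la u,v\ra$, the dual of a code $C$ is $C^\perp$, and $uv$ is the
coordinatewise product. A set $I$ of positions is an \emph{information set} of a
linear code if restriction to $I$ maps the code bijectively onto $\F_q^I$. A nonzero
codeword $b$ is \emph{minimal} if every codeword with support inside $\supp(b)$ is a
multiple of~$b$.

\section{PIR codes with multiplicity}\label{Sdef}
A linear encoder is given by a $k\times n$ matrix $G$ of rank $k$ over $\F_q$. Its
\emph{redundancy} is $n-k$, and it is \emph{systematic} if $e_1,\ldots,e_k$ all occur
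as columns. A \emph{recovery vector} for the $j$-th data symbol is a vector
$v\in\F_q^n$ with $Gv=e_j$. A set of positions is a recovery set precisely when it
contains the support of a recovery vector~\cite[Theorem~1]{LS14}.

Let $C$ be the row space of $G$. Since $C^\perp$ is the kernel of $v\mapsto Gv$, two
recovery vectors for the same symbol differ by a word of $C^\perp$. For the same
reason, $C^\perp$ together with one recovery vector for each symbol spans $\F_q^n$.

The following is the UDD version of a notion from~\cite{HL22}. All demands are
assumed to be positive, which is no restriction since $G$ has rank~$k$.

\begin{definition}
Let $T=(t_1,\ldots,t_k)$ with $t_1\ge\cdots\ge t_k\ge1$. The matrix $G$ is
\emph{$T$-PIR with multiplicity $\mu$} if for each $j$ there is a list of $t_j$
recovery vectors for the $j$-th symbol, not necessarily distinct, such that each
position lies in the support of at most $\mu$ members of the list. We omit the
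multiplicity if $\mu=1$, and we write $t$-PIR if all $t_j$ equal~$t$.
\end{definition}

\begin{example}\label{Xham}
Let $G$ be a systematic generator matrix of the binary $[7,4,3]$ Hamming code, and
let $x$ be the position of a data symbol. Four dual codewords are nonzero at $x$, and
at any other position exactly two of these four are nonzero. Their supports with $x$
deleted, together with two copies of $\{x\}$, show that $G$ is $6$-PIR with
multiplicity~$2$. Yet no encoder of this code is $3$-PIR~\cite{HL22}. The same gap
between half-integral and integral packings is familiar from the dual Fano matroid
in Seymour's max-flow min-cut theorem~\cite{Sey77}.
\end{example}

Given $s$ with $1\le s<k$, we call the first $s$ data symbols \emph{hot} and the
others \emph{cold}. For a $T$-PIR code of length $n$ we put
\[
m=k-s,\qquad L=\sum_{j=1}^s\frac{t_j}{2^{j-1}},\qquad E=n-L-m,
\]
and we call $E$ the \emph{excess} of the code. The denominators in $L$ are powers of
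$2$ for every~$q$.

\section{The recovery vectors of the hot symbols}\label{Shot}
Let $G$ be a $T$-PIR matrix over $\F_q$ with rows $g_1,\ldots,g_k$, and fix $s$. For
$j\in[s]$, choose a set $V_j$ of $t_j$ recovery vectors for the $j$-th symbol with
disjoint supports. Let $W$ be the span of $V=V_1\cup\cdots\cup V_s$, and define
\[
U=W^\perp,\qquad w=\dim W-L .
\]
We will show that if $w$ is small, then $U$ is close to a code whose minimal words
all have weight at most~$2^s$.

For $S\subseteq[n]$, let $U_S$ be the space of words of $U$ with support inside $S$,
and let $d(S)=\dim U_S$. Borrowing a term from matroid theory, we call $S$
\emph{cyclic} if it is the union of the supports of the words in $U_S$. Put
\[
\Phi(S)=|S|+\sum_{v\in V}\phi_v(S),\qquad
\phi_v(S)=\max\{0,\,|\supp(v)\cap S|-2\}.
\]
We use the following observation twice.
\begin{itemize}
\item[($*$)] If $v$ is orthogonal to every vector in a family, then $\supp(v)$ does
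not meet the union of their supports in exactly one position.
\end{itemize}
Indeed, a member of the family that is nonzero at such a position would not be
orthogonal to~$v$.

\begin{lemma}\label{Lcount}
Every cyclic set $S$ satisfies $\Phi(S)\le2^s(d(S)+w)$. In particular, $w\ge0$.
\end{lemma}
\begin{proof}
The restriction of $U$ to $[n]\setminus S$ has dimension $\dim U-d(S)$. Let
$J\subseteq[n]\setminus S$ be an information set of this restriction, so that
\[
n-|J|=\dim W+d(S)=L+w+d(S).
\]
For $i\in[s]$, choose $g_i'\in g_i+U$ vanishing on $J$. For $v\in V_j$, the inner
product $\la v,g_i'\ra=\la v,g_i\ra$ is $1$ if $i=j$ and $0$ otherwise. Define
\[
Y_j=S\cup\bigcup_{j<i\le s}\supp(g_i')\qquad(j=0,\ldots,s).
\]
Then $Y_0\supseteq\cdots\supseteq Y_s=S$. As $Y_0$ avoids $J$, we have
$|Y_0|\le L+w+d(S)$.

Fix $j\in[s]$. Give mass $1$ to each position of $Y_{j-1}\setminus Y_j$ and mass
$1/2$ to each position of $Y_j$. Let $v\in V_j$. Its support meets $Y_{j-1}$ because
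$\la v,g_j'\ra=1$. By ($*$), applied to $U_S$ and the $g_i'$ with $i>j$, it contains
either no position or at least two positions of $Y_j$. In both cases, its mass is at
least $1+\phi_v(S)/2$. The supports of the vectors in $V_j$ are disjoint, so
\[
|Y_{j-1}|-\tfrac12|Y_j|\ge t_j+\tfrac12\sum_{v\in V_j}\phi_v(S).
\]
Multiplying by $2^{1-j}$ and summing over $j$ gives
\[
|Y_0|-2^{-s}|S|\ge L+2^{-s}\sum_{v\in V}\phi_v(S).
\]
Hence $\Phi(S)\le2^s(|Y_0|-L)\le2^s(d(S)+w)$. For the last claim, take $S=\emptyset$.
\end{proof}

\begin{lemma}\label{Lshort}
There is a linear code $D$ with $U\subseteq D\subseteq\F_q^n$ and
$\dim D\le\dim U+4^sw$ such that every minimal word $b$ of $D$ has $\wt(b)\le2^s$,
with strict inequality if $b\notin U$.
\end{lemma}
\begin{proof}
Among the cyclic sets with $\Phi(S)\ge(2^s+1)d(S)$, which include the empty set,
choose $S$ maximal under inclusion. Lemma~\ref{Lcount} gives $d(S)\le2^sw$, and then
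\[
|S|-d(S)\le\Phi(S)-d(S)\le(2^s-1)d(S)+2^sw\le4^sw .
\]
Let $D$ be spanned by $U$ and the unit vectors $e_x$ with $x\in S$. Then
$\dim D=\dim U+|S|-d(S)$, which proves the bound on the dimension.

Let $b$ be a minimal word of $D$, with support $B$. If $B$ meets $S$, then
$\wt(b)=1<2^s$ by minimality. So assume that $B\cap S=\emptyset$, and let $u\in U$
agree with $b$ outside $S$. This word shows that $S'=S\cup B$ is cyclic. If we
replace by $0$ the coordinates in $S$ of a word of $U_{S'}$, we obtain a word of $D$
with support inside $B$, that is, a multiple of $b$. Hence $d(S')=d(S)+1$, and the
maximality of $S$ gives
\[
\Phi(S')<(2^s+1)(d(S)+1)\le\Phi(S)+2^s+1 .
\]
On the other hand, $\Phi(S')\ge\Phi(S)+|B|$. So $|B|\le2^s$.

If $b\notin U$, then $\la v,b\ra\ne0$ for some $v\in V$. The support of $v$ meets
$B$, and since $\la v,u\ra=0$, it also meets $S$. By ($*$) it contains at least two
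positions of $S$, so $\phi_v(S')>\phi_v(S)$. Now $\Phi(S')\ge\Phi(S)+|B|+1$, and
therefore $|B|<2^s$.
\end{proof}

\section{Residual codes}\label{Sres}
We keep the notation of the previous section.

\begin{theorem}[Residual theorem]\label{Tres}
Let $G$ be a $T$-PIR matrix over $\F_q$ with $s$ hot symbols and excess $E$. Then
$0\le w\le E$. By deleting columns from the last $m$ rows of $G$, we can obtain a
matrix $G'$ of rank $m$, with a set $A$ of positions, such that the following hold.
\begin{itemize}
\item[(i)] The redundancy $r'$ of $G'$ satisfies
$E-w\le r'\le E-w+4^sw\le4^sE$. If $G$ is systematic, then so is $G'$.
\item[(ii)] $G'$ is $(t_{s+1},\ldots,t_k)$-PIR with multiplicity $2^s$, by means of
lists that use each position outside $A$ at most $2^s-1$ times.
\item[(iii)] The restriction to $A$ of the dual of the row space of $G'$ has
dimension at most $E-w$.
\end{itemize}
\end{theorem}
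\begin{proof}
Let $C_0$ be spanned by $g_{s+1},\ldots,g_k$. These rows are orthogonal to $V$, so
$C_0\subseteq U$. Since $\dim C_0=m$ and $\dim U=n-L-w=m+E-w$, we have $w\le E$.

Take $D$ from Lemma~\ref{Lshort}. Extend an information set of $C_0$ to an
information set $I$ of $D$; if $G$ is systematic, start from positions holding the
columns $e_{s+1},\ldots,e_k$. Let $G'$ consist of the last $m$ rows of $G$,
restricted to $I$. Then (i) holds, because $|I|=\dim D$.

For $x\in I$, let $b_x$ be the word of $D$ that is $1$ at $x$ and $0$ elsewhere on
$I$. This word is minimal, and every $c\in D$ equals $\sum_{x\in I}c_xb_x$. Put
$A=\{x\in I\mid b_x\in U\}$.

Given a recovery vector $v$ for a cold symbol of $G$, define $v'\in\F_q^I$ by
$v'_x=\la v,b_x\ra$. For $c\in C_0$ we have $\sum_{x\in I}v'_xc_x=\la v,c\ra$, so
$v'$ is a recovery vector for the same symbol of $G'$. Moreover, $v'_x\ne0$ only if
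$\supp(v)$ meets $\supp(b_x)$. A list with disjoint supports thus becomes a list that
uses position $x$ at most $\wt(b_x)$ times, and (ii) follows from
Lemma~\ref{Lshort}.

Finally, a word $h\in\F_q^I$ with $G'h=0$ defines the linear function
$c\mapsto\sum_{x\in I}h_xc_x$ on $U$. This function vanishes on $C_0$ and takes the
value $h_x$ at $b_x$ for $x\in A$. The linear functions on $U$ that vanish on $C_0$
form a space of dimension $E-w$, which gives~(iii).
\end{proof}

For the converse we use cubes, as in the PIR property of the simplex
code~\cite{FVY15}.

\begin{proposition}\label{Pconv}
Let $G'$ be an $m\times n'$ matrix over $\F_q$ that is $(t_{s+1},\ldots,t_k)$-PIR with
multiplicity $2^s$. Suppose that $t_1\ge\cdots\ge t_s\ge2^{s-1}(n'+t_{s+1})$ and that
$2^{j-1}$ divides $t_j$ for $j\in[s]$. Then there is a $T$-PIR matrix $G$ of length
$L+n'$, which is systematic if $G'$ is.
\end{proposition}
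\begin{proof}
Put $\lambda_i=(t_i-t_{i+1})/2^{i-1}$ for $i<s$, and $\lambda_s=t_s/2^{s-1}-n'$.
These are nonnegative integers, and $\lambda_s\ge t_{s+1}$. The columns of $G$ come
in cubes. For each column $\gamma$ of $G'$, take the $2^s$ columns $(u,\gamma)$ with
$u\in\{0,1\}^s$. For each $i\in[s]$, take $\lambda_i$ copies of the $2^i-1$ nonzero
columns $(u,0)$ with $u\in\{0,1\}^i$.

Let $j\le s$. In a cube of dimension $i\ge j$, pair the columns that differ only in
coordinate $j$; if the zero column was omitted, then $e_j$ stays single. This gives
$2^{i-1}$ disjoint recovery sets for the $j$-th symbol. Their total number is
$2^{s-1}n'+\sum_{i=j}^s2^{i-1}\lambda_i=t_j$. Dividing by $2^{j-1}$ and summing over
$j$, we get $L=(2^s-1)n'+\sum_i(2^i-1)\lambda_i$. So $G$ has length $L+n'$.

Let $j>s$, and consider the list of $t_j$ recovery vectors for this symbol in $G'$. A
column $\gamma$ is used by at most $2^s$ of them, so each can be given its own column
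$(u,\gamma)$. We obtain $t_j$ disjoint sets of columns of $G$, each spanning a vector
that differs from $e_j$ only in the first $s$ coordinates. As $\lambda_s\ge t_j$, we
can add separate copies of $e_1,\ldots,e_s$ to each set, making it a recovery set.

The columns $e_1,\ldots,e_s$ and all $(0,\gamma)$ occur in $G$, which proves the last
claim.
\end{proof}

If $s=1$, then the vectors in $V$ have disjoint supports, so that $w=0$. In this case
the two results match exactly.

\begin{corollary}\label{Cone}
A linear $(t_1,\ldots,t_k)$-PIR code of length $n$ over $\F_q$ yields a linear
$(t_2,\ldots,t_k)$-PIR code with multiplicity $2$ of length $n-t_1$. Conversely, a
code of the latter kind of length $n'$ yields a linear $(t_1,\ldots,t_k)$-PIR code of
length $n'+t_1$ for every $t_1\ge n'+t_2$.
\end{corollary}

\section{Optimal binary codes with multiplicity}\label{Smult}
In this section $q=2$, $\mu\ge1$, and $P$ is the least power of $2$ larger than $\mu$.
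Thus $\mu<P\le2\mu$. Let $\maj(y_1,\ldots,y_{2\mu+1})$ be the bit that occurs most
often among the $y_l$. The next fact is known~\cite{DMS06}; we include a proof.

\begin{lemma}\label{Lmaj}
The function $\maj$ is a polynomial over $\F_2$ of degree at most $P$ without constant
term.
\end{lemma}
\begin{proof}
By inclusion and exclusion, $\maj=\sum_{i=\mu+1}^{2\mu+1}\binom{i-1}{\mu}\sigma_i$
over $\F_2$, where $\sigma_i$ is the $i$-th elementary symmetric polynomial. If
$P<i\le2\mu+1$, then $(1+z)^{i-1}=(1+z^P)(1+z)^{i-1-P}$ over $\F_2$, with
$i-1-P<\mu<P$. So $\binom{i-1}{\mu}$ is even.
\end{proof}

The case $\mu=1$, $Y=[n]$ of the following lemma is the bound of~\cite{RV16}.

\begin{lemma}\label{Lprod}
Let $G$ generate a binary code $C$, and let $Y$ be a set of positions. Suppose that
each data symbol has a list of $2\mu+1$ recovery vectors that uses each position of
$Y$ at most $\mu$ times. If the restriction of $C^\perp$ to $Y$ has dimension at most
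$r$, then $|Y|\le\sum_{i=1}^P\binom ri$.
\end{lemma}
\begin{proof}
Let $R\subseteq\F_2^Y$ be spanned by the restrictions of all products of at least one
and at most $P$ words of $C^\perp$. Expanding in a basis and using $hh=h$, we see that
$\dim R\le\sum_{i=1}^P\binom ri$.

Let $v_1,\ldots,v_{2\mu+1}$ be the list of a data symbol. At each position of $Y$,
most of the $v_l$ vanish, so on $Y$ we have
\[
v_1=\maj(v_1+v_1,\,v_1+v_2,\,\ldots,\,v_1+v_{2\mu+1}).
\]
All the arguments lie in $C^\perp$. By Lemma~\ref{Lmaj}, the restriction of $v_1$
lies in $R$. So $R$ contains the restrictions of $C^\perp$ and of a recovery vector
for each symbol, whence $R=\F_2^Y$.
\end{proof}

This bound is attained for all $\mu$ and $r$.

\begin{theorem}\label{Tmult}
A binary linear $(2\mu+1)$-PIR code with multiplicity $\mu$, dimension $m\ge1$, and
redundancy $r$ exists if and only if
\begin{equation}\label{Emult}
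m\le\sum_{i=2}^P\binom ri .
\end{equation}
For even $\mu$, every such code is also $(2\mu+2)$-PIR with multiplicity~$\mu$.
\end{theorem}
\begin{proof}
Lemma~\ref{Lprod}, applied to all $m+r$ positions, shows that \eqref{Emult} is
necessary.

Call a function on a binary vector space a \emph{vote} if it equals
$\maj(\ell_1,\ldots,\ell_{2\mu+1})$ for some linear functions $\ell_l$, which may be
zero or coincide. We claim that for $2\le i\le P$, some vote on $\F_2^i$ has odd
weight. For $i=P$, take $\maj(z_1,\ldots,z_P,0,\ldots,0)$. Its weight is
$\sum_{j=\mu+1}^P\binom Pj$, where only the last term is odd. Next, let $f$ be a vote
of odd weight on $\F_2^i$, with $i\ge3$. We have $f(0)=0$, and each nonzero point lies
on an odd number $2^{i-1}-1$ of linear hyperplanes. So the weights of the
restrictions of $f$ to these hyperplanes have an odd sum, and one of them is odd.
That restriction is a vote on a space of dimension $i-1$, and the claim follows.

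A function on $\F_2^i$ has odd weight precisely when its multilinear polynomial
contains the product of all $i$ variables. So for each $K\subseteq[r]$ with
$2\le|K|\le P$, there is a vote on $\F_2^r$ that involves only the variables $z_i$
with $i\in K$ and contains their product. By triangularity, these votes and
$z_1,\ldots,z_r$ are linearly independent.

Assume \eqref{Emult}, and pick $m$ of these votes, $f_1,\ldots,f_m$. Choose a set $X$
of $m+r$ points of $\F_2^r$ on which $z_1,\ldots,z_r,f_1,\ldots,f_m$ remain
independent. Their restrictions form a basis of $\F_2^X$. Let $G$ be the matrix of
the linear map $\F_2^X\to\F_2^m$ with $z_i\mapsto0$ and $f_j\mapsto e_j$. If
$f_j=\maj(\ell_1,\ldots,\ell_{2\mu+1})$, then the restrictions of the $2\mu+1$
functions $f_j+\ell_l$ are recovery vectors for the $j$-th symbol. At each point, at
most $\mu$ of the $\ell_l$ disagree with their majority. So $G$ has the required
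properties.

Finally, the sum of $2\mu+1$ recovery vectors for a symbol is again a recovery vector
for it. Appending this sum to the list rounds the number of uses of each position up
to an even number. If $\mu$ is even, that number is still at most~$\mu$.
\end{proof}

\section{The length of binary codes with hot symbols}\label{Smain}
\begin{definition}
A demand vector has \emph{type $(s,m,t)$} if it equals
$(t_1,\ldots,t_s,t,\ldots,t)$ with $m$ entries $t$, where
$t_1\ge\cdots\ge t_s\ge2^s(m+t)$ and $2^{j-1}$ divides $t_j$ for all $j\in[s]$.
\end{definition}

For such a vector, $L$ is an integer. Proposition~\ref{Pconv} then turns any $t$-PIR
matrix with multiplicity $2^s$, dimension $m$, and redundancy $r\le m+t$ into a
$T$-PIR matrix with excess~$r$.

Small cold demands are easily dealt with, over any field. For $t\le2^s$ the identity
matrix gives excess $0$, and for $t\le2^{s+1}$ the single-parity-check code gives
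excess~$1$. Excess $0$ is impossible for $t>2^s$, since the matrix $G'$ of
Theorem~\ref{Tres} would then be square and have only one recovery vector for each
symbol. We now settle the next two values of $t$ for binary codes. Let
\[
r_s(m)=\min\Bigl\{r\ \Big|\ \sum_{i=2}^{2^{s+1}}\binom ri\ge m\Bigr\}.
\]

\begin{theorem}\label{Tmain}
For every $s\ge1$ there is a number $m_0(s)$, with $m_0(1)=1$, such that the following
holds. Let $T$ have type $(s,m,t)$ with $t>2^{s+1}$ and $m\ge m_0(s)$. Then every
binary linear $T$-PIR code has length
\begin{equation}\label{Emain}
n\ge\sum_{j=1}^s\frac{t_j}{2^{j-1}}+m+r_s(m).
\end{equation}
If $t=2^{s+1}+1$ or $t=2^{s+1}+2$, then some binary linear $T$-PIR code attains this
bound.
\end{theorem}
\begin{proof}
Put $\mu=2^s$, so that $P=2\mu$. We have $r_s(m)\le m+1$ because
$\binom{m+1}2\ge m$. So the last claim follows from Theorem~\ref{Tmult} and
Proposition~\ref{Pconv}.

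For the bound, consider a binary $T$-PIR matrix with excess $E$, and take $w$, $G'$,
and $A$ from Theorem~\ref{Tres}. Both $E$ and $w$ are integers. We must show that
\begin{equation}\label{Egoal}
m\le\sum_{i=2}^{2\mu}\binom Ei .
\end{equation}
If $w=0$, then $G'$ has redundancy $E$, and \eqref{Egoal} follows from
Theorem~\ref{Tmult}. This covers the case $s=1$.

Let $w\ge1$. We apply Lemma~\ref{Lprod} to $G'$ twice. On $A$, the multiplicity is at
most $\mu$ and the dual code has dimension at most $E-1$. On the remaining positions,
the multiplicity is at most $\mu-1$ and the dual code has dimension at most $4^sE$.
There we keep only $2\mu-1$ vectors of each list, and we note that the least power of
$2$ larger than $\mu-1$ is $\mu$. Since $G'$ has at least $m$ positions, we find that
\begin{equation}\label{Etwo}
m\le\sum_{i=1}^{2\mu}\binom{E-1}i+\sum_{i=1}^{\mu}\binom{4^sE}i .
\end{equation}
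By Pascal's rule, the right-hand side of \eqref{Egoal} minus that of \eqref{Etwo} is
at least
\[
\binom{E-1}{2\mu-1}-E-\sum_{i=1}^{\mu}\binom{4^sE}i .
\]
As $2\mu-1>\mu$, this is positive once $E$ exceeds a constant that depends only on
$s$. By \eqref{Etwo}, $E$ does exceed that constant when $m$ is large enough in terms
of $s$. Then \eqref{Egoal} follows from~\eqref{Etwo}.
\end{proof}

Let us compare this with the bounds of~\cite{HPR24}, for $2^{s+1}<t\le2^{s+1}+2$ and
$m\ge2$. The Griesmer bound \eqref{Egries} equals $L+m+3$. The ILP optimum is the
least length of a linear encoder for which every data vector with nonzero $j$-th
symbol has a codeword of weight at least $t_j$, for all $j$; see
\cite[Section~9]{HPR24}. To get such an encoder, take the columns in the proof of
Proposition~\ref{Pconv}, with $G'$ generating a shortened Hamming code of
dimension~$m$. A nonzero hot symbol with index $j$ forces weight at least $t_j\ge t$,
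because of its disjoint recovery sets. All other nonzero codewords have weight at
least $3\cdot2^s\ge t$. So the ILP optimum is at most $L+m+O(\log m)$, while for fixed
$s$ the true minimum length is
\[
L+m+(1+o(1))\,(P!\,m)^{1/P},\qquad P=2^{s+1}.
\]

\section{Systematic codes}\label{Ssys}
For systematic codes we can treat all fields and all cold demands. The construction
below adapts the packing construction of~\cite{FVY15,HL22}, with the polynomial
packings of Kautz and Singleton~\cite{KS64}.

\begin{proposition}\label{Psys}
Let $\mu\ge1$ and $t>2\mu$. A systematic $t$-PIR matrix over $\F_q$ with multiplicity
$\mu$ and dimension $m$ has redundancy $r\ge m^{1/(\mu+1)}$. If $m\ge t^{\mu+1}$, then
there is such a matrix with $r\le2t\,m^{1/(\mu+1)}$.
\end{proposition}
\begin{proof}
Let $C$ be the code, and let position $x$ hold a data symbol, so that $e_x$ is a
recovery vector for it. At least $t-\mu\ge\mu+1$ vectors in the list of this symbol
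vanish at $x$; call $\mu+1$ of them $v_0,\ldots,v_\mu$. The words $e_x-v_l$ lie in
$C^\perp$. They all equal $1$ at $x$, and at any other position one of them vanishes.
So their product is $e_x$. The products of $\mu+1$ words of $C^\perp$ span a space of
dimension at most $r^{\mu+1}$, and this space contains $m$ distinct unit vectors.
Hence $m\le r^{\mu+1}$.

For the construction, choose a prime $p$ with
$m^{1/(\mu+1)}\le p\le2m^{1/(\mu+1)}$, and distinct
$\alpha_1,\ldots,\alpha_t\in\F_p$. Index the data symbols $a_f\in\F_q$ by $m$ distinct
polynomials $f$ over $\F_p$ of degree at most $\mu$. Store all the $a_f$, and for each
$(l,\beta)\in[t]\times\F_p$ store the sum of the $a_f$ with $f(\alpha_l)=\beta$. The
redundancy is $tp$. The $l$-th recovery set of $a_f$ consists of the sum with index
$(l,f(\alpha_l))$ and the symbols $a_g$ with $g\ne f$ and $g(\alpha_l)=f(\alpha_l)$.
Each sum occurs in at most one of these $t$ sets. Each $a_g$ occurs in at most $\mu$
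of them, since $f-g$ has at most $\mu$ roots.
\end{proof}

\begin{theorem}\label{Tsys}
Let $q$ be any prime power, and let $T$ have type $(s,m,t)$ with $t>2^{s+1}$ and
$m\ge t^{2^s+1}$. Then the least excess $E$ of a systematic linear $T$-PIR code over
$\F_q$ satisfies
\[
4^{-s}\,m^{1/(2^s+1)}\le E\le2t\,m^{1/(2^s+1)} .
\]
\end{theorem}
\begin{proof}
Use Proposition~\ref{Psys} with $\mu=2^s$. The lower bound follows because the matrix
$G'$ of Theorem~\ref{Tres} is systematic and has redundancy at most $4^sE$. The upper
bound follows from Proposition~\ref{Pconv}, which applies since
$2t\,m^{1/(\mu+1)}\le2m^{2/3}\le m$.
\end{proof}

\begin{example}
Let $q=2$ and $T=(t_1,5,\ldots,5)$, with $m$ entries $5$ and $t_1\ge2m+10$. As $m$
grows, the least excess is $(1+o(1))(24m)^{1/4}$ for linear codes, but it is at least
$m^{1/3}/4$ for systematic linear codes.
\end{example}

\section{The residual problem}\label{Sprob}
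We start with a small counterexample.

\begin{example}
Corollary~\ref{Cone}, applied to the Hamming code of Example~\ref{Xham}, gives a binary
linear $(13,6,6,6,6)$-PIR code of length $20$. It meets \eqref{Egries}, as
$13+3+2+1+1=20$. A residual code in the sense of~\cite{HPR24} would be a binary $3$-PIR
code of dimension $4$ and length~$7$. No linear code has these parameters, since
$\binom32<4$. By \cite[Section~6]{HL22}, no nonlinear code has them either.
\end{example}

\begin{theorem}\label{Tprob}
\begin{itemize}
\item[(i)] Let $q$ be any prime power and $t_2\le2q$. If there is a linear
$(t_1,\ldots,t_k)$-PIR code of length $n$ over $\F_q$, then there is a linear
$(\lceil t_2/q\rceil,\ldots,\lceil t_k/q\rceil)$-PIR code of length $n-t_1$
over~$\F_q$.
\item[(ii)] Let $q$ be even, $t>2q$, $m\ge8t^6$, and $t_1\ge2(m+t)$. Then there is a
linear $(t_1,t,\ldots,t)$-PIR code over $\F_q$ of dimension $m+1$ whose length $n$
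satisfies
\[
n-t_1\le m+2t\,m^{1/3}\le m+\sqrt{2m},
\]
whereas every linear $\lceil t/q\rceil$-PIR code over $\F_q$ of dimension $m$ is longer
than $m+\sqrt{2m}$.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $G'$ be the matrix from Corollary~\ref{Cone}. It has rank $k-1$, so
$n-t_1\ge k-1$. If $t_2\le q$, then the identity matrix, padded with zero columns, will
do. Otherwise $t_2\ge3$, so $G'$ has two distinct recovery vectors for some symbol, and
$n-t_1\ge k$. Now use the single-parity-check code, which is $2$-PIR, padded in the
same way.

(ii) Theorem~\ref{Tsys} with $s=1$ provides the code, and the second inequality is
equivalent to $m\ge8t^6$. As $\lceil t/q\rceil\ge3$, it remains to carry the bound
of~\cite{RV16} over to even $q$. Let a $3$-PIR matrix of dimension $m$ and redundancy
$r$ generate the code $C$. The products of two words of $C^\perp$ span a space $R$ of
dimension at most $\binom{r+1}2$. If $v_1,v_2,v_3$ are recovery vectors for one symbol
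with disjoint supports, then $v_1^2=(v_1-v_2)(v_1-v_3)\in R$. Also $h^2\in R$ for all
$h\in C^\perp$. Squaring is an automorphism of $\F_q$, so coordinatewise squaring maps
a spanning set of $\F_q^{m+r}$ to a spanning set. Hence $m+r\le\binom{r+1}2$, that is,
$m\le\binom r2$, and so $r>\sqrt{2m}$.
\end{proof}

The proof of (ii) rules out even a linear $3$-PIR code of length $n-t_1$. So for even
$q$, the residual statement cannot be rescued by replacing $\lceil t/q\rceil$ with any
other unbounded function of $t$. For fixed $t$, the number of missing positions in (ii)
has order $\sqrt m$, and no larger order is possible. Indeed, $n-t_1\ge m$ always, and
Proposition~\ref{Psys} with $\mu=1$ gives $t$-PIR codes of length at most
$m+2t\sqrt m$.

For odd $q$ we obtain less. The code in (ii) exists over every field, and by
Proposition~\ref{Psys}, no \emph{systematic} linear code has its residual parameters
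once $m>(2t)^6$.

\section{Open problems}\label{Sopen}
1. For fixed $s\ge1$ and $t\ge2^{s+1}+3$, Theorems~\ref{Tmain} and~\ref{Tsys} place the
least excess of a binary linear code between the orders $m^{1/2^{s+1}}$ and
$m^{1/(2^s+1)}$. What is the true order? By Corollary~\ref{Cone}, the first open case
amounts to finding the redundancy of $7$-PIR codes with multiplicity~$2$.

2. Does the residual problem have a negative answer for odd $q$ when the residual code
need not be systematic?

3. Can $m_0(s)$ in Theorem~\ref{Tmain} be taken equal to $1$ for every~$s$?

\section{Conclusions}\label{Scon}
Removing $s$ data symbols from a linear UDD PIR code leads to a code in which each
server is used up to $2^s$ times. Such codes can have far less redundancy than PIR
codes with proportionally smaller demands, and for this reason the residual problem has
a negative answer over all fields of even order. For demand vectors of type $(s,m,t)$,
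the same correspondence gave the exact minimum length of binary linear codes when
$t\le2^{s+1}+2$ and $m$ is large enough. It also gave the order of the least excess of
systematic linear codes for all fixed $s$ and $t>2^{s+1}$. In the binary case, as soon
as $t>2^{s+1}$, the minimum length exceeds the Griesmer bound by a power of the number
of cold symbols.

\end{document}
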